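\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scU}{\mathcal{U}}
\newcommand{\scE}{\mathcal{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\Reg}{\mathfrak{R}_T}
\newcommand{\CB}{\textsc{cb}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{On the Regret Complexity of\\ Context-Dependent Clustering of Bandits}
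\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study context-dependent clustering of bandits with no statistical assumption on the users who arrive or the items on offer. There are $n$ users with linear preferences in $\R^d$, and every item splits them, in its own way, into at most $m$ well-separated clusters. For every fixed even $m$ and item lists of bounded size, we prove that the minimax regret is $\widetilde\Theta(d^{m/4}\sqrt T)$, once the number of users and the horizon $T$ exceed polynomial thresholds. Thus collaboration removes $n$ from the leading term even against an adaptive adversary, but at a price exponential in the number of clusters. For $m=3$ the rate is $\widetilde\Theta(\sqrt{dT})$, and for odd $m\ge5$ our bounds differ by a factor $\sqrt d$. With $\scO(\log n)$ clusters per item, no algorithm improves on learning each user separately by more than logarithmic factors. The upper bound is attained by an exponential-time algorithm that combines Diophantine approximation with polynomial interpolation in the plane.
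\end{abstract}

\section{Introduction}

A recommender system sees little of any single user, and it learns mostly by transferring feedback between users who behave alike. Clustering of bandits formalizes this transfer. Its aim is a regret bound that grows with the number of distinct behaviors, and not with the number of users.

People who agree on one item often disagree on the next. \citet{cab} captured this by letting every item $\bx$ induce its own partition of the users into $m(\bx)$ clusters. Their algorithm CAB has regret $\widetilde\scO(d\sqrt{cT\,\E[m(X)]})$ on lists of $c$ items, plus a term polylogarithmic in $T$. This bound needs random users, and items drawn from one well-conditioned distribution that is the same for all users. It suggests that a context-dependent clustering is no harder to exploit than a fixed one. The same authors observed that their general bound can be vacuous on arbitrary data, and they raised the question of the regret complexity of the problem.

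The assumption on the items is a strong one, because the list offered to a user is normally retrieved for that user. One may then never learn what user $j$ thinks of the items offered to user $i$. In that case the clusters cannot be estimated, and it is unclear whether their existence is of any use.

In this paper we determine how useful it is. We keep the model of \citet{cab}, allow arbitrary data, and assume that each offered item induces at most $m$ clusters. For fixed $m$ and $c$, many users and a long horizon, the minimax regret is as follows, up to logarithmic factors:
\[
\begin{array}{c|c|c|c}
\text{clusters per item} & m=2,3 & m\text{ even} & m\ge5\text{ odd}\\ \hline
\rule{0pt}{2.8ex}\text{minimax regret} & \sqrt{dT} & d^{m/4}\sqrt T &
\text{between } d^{(m-1)/4}\sqrt T \text{ and } d^{(m+1)/4}\sqrt T
\end{array}
\]
On the positive side, the number of users enters our upper bound only through an additive term that is polylogarithmic in $T$. This requires no randomness or diversity in the data. On the negative side, the dependence on $m$ is exponential, whereas it is at most $\sqrt m$ on the same kind of data when the clustering is fixed. Our hard instances have i.i.d.\ rounds, uniformly random users and two items per round. Their difficulty comes from the dependence of the list on the user.

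\subsection{Related Work}

Online clustering of bandits goes back to \citet{club} and \citet{latent}. Item-dependent clusterings were introduced by \citet{cofiba} for a finite catalog, and by \citet{cab} in the form used here. For a fixed clustering, \citet{sclub} allowed non-uniform users, and \citet{demystify} weakened the conditions on the items to either an eigenvalue bound or a randomly perturbed adversary. Near-optimal rates are known for a fixed clustering, a common finite set of arms and random users \citep{pal,lee,luzhang}. For context-dependent clustering on arbitrary data, we know of no earlier $\sqrt T$ bound whose leading term is free of $n$, and of no lower bound that is superpolynomial in $m$.

Several of our tools are known. The passage from regression to bandits is due to \citet{squarecb} and \citet{misspec}. We derive it from the information-ratio bound of \citet{russo} by the minimax argument of \citet{dec}. Our refining families are sequential covers in the sense of \citet{rst}. Indexing experts by the rounds at which they are corrected goes back to \citet{bendavid}, and \citet{jin} uses this device for single-user linear bandits with adaptive lists.

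Low-rank matrices with few distinct entries are classically bounded by polynomials and constructed from set intersections \citep{rw,bukh}. Replacing real vectors with integer ones by simultaneous Diophantine approximation is an idea of \citet{frank}. A related rounding lemma, for Boolean matrices that are close to low rank, is used by \citet{xli}. Our interpolation lemma is an elementary statement of Cayley--Bacharach type \citep{egh}. What we add is an online integer encoding of all users in dimension $\scO(md)$, the use of two such encodings to halve the degree of the polynomials, and a construction showing that the halved degree is the right one.

\section{Notation and Preliminaries}

Write $[N]=\{1,\dots,N\}$, and let $\scU=[n]$ be the set of users. User $i$ has an unknown unit vector $\bu_i\in\R^d$. An item is a vector $\bx\in\R^d$ with $\|\bx\|\le1$. Its \emph{levels} are the distinct numbers among $\bu_1^\top\bx,\dots,\bu_n^\top\bx$, and its \emph{clusters} are the sets of users who share a level. We call $\bx$ \emph{admissible} if it has at most $m$ levels and any two of them differ by at least $\gamma$. The second condition is the $\gamma$-gap assumption of \citet{cab}.

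In round $t=1,\dots,T$, the learner is given a user $i_t$ and a nonempty list $C_t$ of at most $c$ admissible items. Both may depend in any way on the user vectors and on the past. The learner recommends $\bar\bx_t\in C_t$ and observes a payoff $y_t\in[-1,1]$, whose conditional mean given everything so far is $\bu_{i_t}^\top\bar\bx_t$. The regret of the round is
\[
r_t=\max_{\bx\in C_t}\bu_{i_t}^\top\bx-\bu_{i_t}^\top\bar\bx_t .
\]
The \emph{minimax regret} $\Reg$ is the infimum over learners of the supremum of $\E\sum_{t\le T}r_t$ over all such environments. The learner knows $n,d,m,\gamma,c$ and $T$. We assume $m,c,T\ge2$ and $0<\gamma\le1$, and we put
\[
k=\lceil m/2\rceil,\qquad \kappa=\min\{c,d\},\qquad \Lambda=\log(Tnmd/\gamma).
\]
The notation $\scO$ hides absolute constants, and a tilde also hides absolute powers of $\Lambda$.

A rough estimate of $\bu_{i_t}^\top\bx$ can be obtained from the data of user $i_t$ alone, at a cost polylogarithmic in $T$. The hard part is to turn rough estimates into precise ones. The next definition measures how much information this takes.

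\begin{definition}\label{d:refine}
A \emph{decoder} is a map $e$ that assigns a number in $[-1,1]$ to each finite sequence of pairs $(\bx,v)$, where $\bx$ is an item and $v\in\R$ is a \emph{hint}. A finite family $\scE$ of decoders is \emph{$\eta$-refining} if the following holds. Take any user vectors, any $\tau\le T$, any users $j_1,\dots,j_\tau$, any admissible items $\bx_1,\dots,\bx_\tau$, and any hints with $|v_s-\bu_{j_s}^\top\bx_s|\le\eta$. Then some $e\in\scE$ satisfies
\[
\bigl|e\bigl((\bx_1,v_1),\dots,(\bx_s,v_s)\bigr)-\bu_{j_s}^\top\bx_s\bigr|\le 1/T
\qquad\text{for all } s\le\tau .
\]
\end{definition}

The family is fixed in advance, but the good decoder may be chosen in hindsight. Discretizing every user vector gives $\log|\scE|=\scO(nd\log T)$. We will remove the factor $n$.

\section{The Decoding Bandit Algorithm}

Our algorithm, Decoded Clustering of Bandits (DCB, Algorithm~\ref{alg}), takes a refining family as input. It keeps a ridge regression estimate for each user, as CAB does, but uses it only to produce hints. It never estimates the clusters.

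\begin{algorithm}[t]
\caption{Decoded Clustering of Bandits (DCB)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\eta\in(0,1]$ and an $\eta$-refining family $\scE$
\STATE Set $\alpha=1+\sqrt{2\log(nT)+d\log(1+T)}$ and $\mu=\sqrt{\kappa T/(32(1+\log|\scE|))}$
\STATE \textbf{Init}: $M_i=I$ and $\bb_i=\bzero$ for $i\in\scU$; \ $\rho_e=1$ for $e\in\scE$; \ $H=$ the empty sequence
\FOR{$t=1,\dots,T$}
\STATE Receive $i_t$ and $C_t$
\STATE For $\bx\in C_t$ set $v_t(\bx)=\bx^\top M_{i_t}^{-1}\bb_{i_t}$ and $\CB_t(\bx)=\alpha\sqrt{\bx^\top M_{i_t}^{-1}\bx}$
\IF{some $\bx\in C_t$ has $\CB_t(\bx)>\eta$}
\STATE Recommend such an item $\bar\bx_t$ and observe $y_t$ \hfill\texttt{// probing round}
\ELSE
\STATE For $\bx\in C_t$ set $\hat y_t(\bx)=\sum_e\rho_e\,e\bigl(H,(\bx,v_t(\bx))\bigr)\big/\sum_e\rho_e$ \hfill\texttt{// decoding round}
\STATE Draw $\bar\bx_t$ from a distribution $p_t$ satisfying \eqref{e:sample}, recommend it, and observe $y_t$
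\STATE Append $(\bar\bx_t,v_t(\bar\bx_t))$ to $H$, then multiply each $\rho_e$ by $\exp(-(e(H)-y_t)^2/8)$
\ENDIF
\STATE Add $\bar\bx_t\bar\bx_t^\top$ to $M_{i_t}$ and $y_t\bar\bx_t$ to $\bb_{i_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Item Recommendation}: If the hint for some item is unreliable, DCB plays that item. Otherwise it averages the predictions of the decoders and samples from a distribution $p_t$ on $C_t$ such that, for every $\bu$ with $\|\bu\|\le1$,
\begin{equation}\label{e:sample}
\sum_{\bx\in C_t}p_t(\bx)\Bigl(\max_{\bx'\in C_t}\bu^\top\bx'-\bu^\top\bx\Bigr)
\le\frac{\kappa}{4\mu}+\mu\sum_{\bx\in C_t}p_t(\bx)\bigl(\bu^\top\bx-\hat y_t(\bx)\bigr)^2 .
\end{equation}
Such a distribution always exists, by Lemma~\ref{l:sample} in the appendix.

\medskip\noindent\textbf{Weight Updates}: All users share one weight per decoder. A payoff from one user therefore affects the predictions for every other user, whether or not the two have been offered a common item.

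\section{Regret Analysis}

We begin with the upper bound. The proofs of the theorems and lemmas are in the appendix.

\begin{theorem}\label{t:upper}
There is an absolute constant $C\ge3$ such that DCB, run with the family of Lemma~\ref{l:family} below, satisfies in every environment
\[
\E\sum_{t=1}^T r_t\;\le\; n\Bigl(\frac{md}{\gamma}\Bigr)^{Cm}\Lambda^2
\;+\;C\sqrt{\kappa\,m^3\,(47d)^{\lceil m/2\rceil}\,T\,\Lambda}\,.
\]
For $m=3$, the second term can be replaced by $C\sqrt{\kappa\,d\,T\,\Lambda^3}$.
\end{theorem}

The first term pays for the hints. It takes the place of the hardness term in Theorem~1 of \citet{cab}, which can be linear in $T$, and it is polylogarithmic in $T$ on all data. The second term depends on $n$ only through $\Lambda$. The following lemma reduces the theorem to the construction of a small refining family.

\begin{lemma}\label{l:reduce}
With any $\eta$-refining family $\scE$, DCB satisfies
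\[
\E\sum_{t=1}^T r_t\le\frac{4nd\,\alpha^2\log(1+T)}{\eta^2}+\sqrt{8\kappa T\,(1+\log|\scE|)}\,.
\]
\end{lemma}

The construction has two ingredients. The first replaces users and items by integer vectors, so that inner products equal rescaled levels rounded to the nearest integer. Rounding the entries of a low-rank matrix can greatly increase its rank. Here, because each item has few levels, its scale can be chosen so that the rank stays $\scO(md)$.

\begin{lemma}\label{l:lift}
Let $R=2(m+2)d$, let $L\ge1$ be an integer, and put $B=\max\{8R,L\}$. There is a fixed rule with the following property. For any user vectors and admissible items $\bx_1,\dots,\bx_\tau$ with $\tau\le T$, there are a list of at most $R$ pairs from $[T]\times[B^{2m}]$ and vectors $\bz_1,\dots,\bz_n\in\Z^R$ with $\|\bz_i\|_\infty\le B^{2m+1}$, such that for every $s\le\tau$ the rule, given only the list and $\bx_1,\dots,\bx_s$, returns an integer $q_s\in[L,B^{2m+2}]$ and a vector $\bh_s\in\Z^R$ with
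\[
\bigl|\bh_s^\top\bz_i-q_s\,\bu_i^\top\bx_s\bigr|\le1/4\qquad\text{for all } i\in\scU .
\]
\end{lemma}

We apply this lemma twice, with $L=\lceil1/\gamma\rceil$ and with $L=T$. Each item then maps the users to at most $m$ points of the plane. The hint reveals the abscissa of the served user exactly, and the ordinate is the precise value that we want.

Describing $m$ points on a line takes a polynomial of degree $m$. The second ingredient says that in the plane, degree $\lceil m/2\rceil$ suffices to recover an ordinate from its abscissa. For $S\subset\R^2$, let $I_k(S)$ be the space of real bivariate polynomials of degree at most $k$ that vanish on $S$.

\begin{lemma}\label{l:plane}
Let each of $S,S'\subset\R^2$ consist of at most $2k$ points with distinct abscissas, and suppose $I_k(S)=I_k(S')$. If $(p,y)\in S$ and $(p,y')\in S'$, then $y=y'$.
\end{lemma}

The spaces $I_k(S)$ of all rounds can be read off from $m$ weighted collections of moments, of degree at most $k$, of the integer user vectors. Counting the possible moments gives the family.

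\begin{lemma}\label{l:family}
Let $\eta=\frac18\max\{16(m+2)d,\lceil1/\gamma\rceil\}^{-(2m+2)}$. There is an $\eta$-refining family with $\log|\scE|=\scO(m^3(47d)^k\Lambda)$. For $m=3$ there is one with $\log|\scE|=\scO(d\Lambda^3)$.
\end{lemma}

Theorem~\ref{t:upper} follows by inserting Lemma~\ref{l:family} into Lemma~\ref{l:reduce}, since $\alpha^2=\scO(d\Lambda)$ and $\eta^{-1}=(md/\gamma)^{\scO(m)}$.

\medskip\noindent\textbf{Lower bound.} The next theorem shows that the exponent $m/2$ is inherent in the problem.

\begin{theorem}\label{t:lower}
Let $\ell\le b$, $K$ and $N$ be positive integers with
\[
2\ell\le m,\qquad K(2b+2)\le d,\qquad N\le\min\Bigl\{n,\binom b\ell\Bigr\}.
\]
If $\gamma\le(2\ell)^{-5/2}K^{-1/2}$ and $T\ge(2\ell)^5K^2N$, then $\Reg\ge\frac1{20}\sqrt{KNT}$. This holds even if the pairs $(i_t,C_t)$ are i.i.d.\ from a known distribution, $i_t$ is uniform on $\scU$, and $|C_t|=2$.
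\end{theorem}

Take $K=1$, $\ell=\lfloor m/2\rfloor$, $b=\lfloor d/2\rfloor-1$ and $N=\binom b\ell$. For $d\ge m+2$ we have $b\ge\max\{\ell,d/5\}$, so $(d/(3m))^\ell\le(b/\ell)^\ell\le N\le d^\ell$. Combining the two theorems gives our main result.

\begin{corollary}\label{c:main}
Let $d\ge m+2$, $\gamma\le m^{-5/2}$, $n\ge d^{\lfloor m/2\rfloor}$ and $T\ge n^2(md/\gamma)^{2Cm}$. Then
\[
\frac1{20}\sqrt{\Bigl(\frac d{3m}\Bigr)^{\lfloor m/2\rfloor}T}
\;\le\;\Reg\;\le\;
\widetilde\scO\Bigl(\sqrt{\kappa\,m^3\,(47d)^{\lceil m/2\rceil}\,T}\Bigr).
\]
In particular, for fixed $c$ and fixed even $m$,
\[
\Reg=\widetilde\Theta\bigl(d^{m/4}\sqrt T\bigr),
\]
and for fixed $c$ and $m=3$, $\Reg=\widetilde\Theta(\sqrt{dT})$.
\end{corollary}

The choice $\ell=\lceil\log_2n\rceil$, $b=2\ell$, $K=\lfloor d/(4\ell+2)\rfloor$ and $N=n$ is also allowed, because $\binom{2\ell}{\ell}\ge2^\ell\ge n$. It shows how few clusters are needed to defeat collaboration altogether.

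\begin{corollary}\label{c:useless}
Let $n\ge2$, $m=2\lceil\log_2n\rceil$, $d\ge2m+2$, $\gamma\le m^{-5/2}d^{-1/2}$ and $T\ge m^5d^2n$. Then $\Reg=\Omega\bigl(\sqrt{ndT/\log n}\bigr)$.
\end{corollary}

For fixed $c$, running the algorithm of \citet{squarecb} separately for each user already gives $\widetilde\scO(\sqrt{ndT})$. Moreover, the hard instance can be confined to $\lfloor T/m\rfloor$ rounds, with only the item $\bzero$ offered afterwards. The largest cluster count in $C_t$ then averages at most $2$ over the rounds, while the regret is still $\Omega(\sqrt{ndT}/\log n)$ for large $T$. So the average number of clusters, which governs the bound of \citet{cab}, does not control the regret on general data.

\begin{remark}[Fixed clusterings are much easier]
Suppose in addition that there are at most $m$ distinct user vectors. Let a decoder consist of $m$ points $\bu'$ from a $\min\{1/T,\gamma/8\}$-net of the sphere, and let it output the value $\bu'^\top\bx$ nearest to the hint. Take $\eta=\gamma/4$. For the decoder that approximates the true vectors, values approximating the right level are within $3\gamma/8$ of the hint, and all others are at least $5\gamma/8$ away. The family is therefore refining, and Lemma~\ref{l:reduce} gives regret $\widetilde\scO(nd^2/\gamma^2+\sqrt{\kappa mdT})$. Hence the exponential dependence on $m$ is caused by context dependence.
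\end{remark}

\section{Conclusions and Open Problems}

Context-dependent clustering can be exploited on arbitrary data, but it is a much weaker structure than it appears under a shared item distribution. A fixed clustering into $m$ groups costs at most as much as $md$ unknown parameters. A context-dependent one, for fixed even $m$, costs as much as $d^{m/2}$.

Our results leave several gaps. For odd $m\ge5$ we have not determined the exponent of $d$. DCB enumerates an exponentially large family and needs to know $m$ and $\gamma$, so it is not a practical replacement for CAB. Its additive term is polynomial only for fixed $m$, and we have not optimized it. Finally, the optimal dependence on $c$ is open. For a single user with adaptive lists, Gaussian noise and $c\le d$, it is $c^{1/4}$ \citep{jin}.

\begin{thebibliography}{99}\small\setlength{\itemsep}{1pt}
\bibitem[Abbasi-Yadkori et~al.(2011)]{oful} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.
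\bibitem[Ben-David et~al.(2009)]{bendavid} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Bukh(2017)]{bukh} B.~Bukh. Ranks of matrices with few distinct entries. \emph{Israel J. Math.}, 222, 2017.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Eisenbud et~al.(1996)]{egh} D.~Eisenbud, M.~Green, and J.~Harris. Cayley--Bacharach theorems and conjectures. \emph{Bull. Amer. Math. Soc.}, 33, 1996.
\bibitem[Foster and Rakhlin(2020)]{squarecb} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Foster et~al.(2020)]{misspec} D.~Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem[Foster et~al.(2021)]{dec} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
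\bibitem[Frank and Tardos(1987)]{frank} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.
\bibitem[Gentile et~al.(2014)]{club} C.~Gentile, S.~Li, and G.~Zappella. Online clustering of bandits. \emph{ICML}, 2014.
\bibitem[Gentile et~al.(2017)]{cab} C.~Gentile, S.~Li, P.~Kar, A.~Karatzoglou, E.~Etrue, and G.~Zappella. On context-dependent clustering of bandits. \emph{ICML}, 2017. arXiv:1608.03544.
\bibitem[Jin(2026)]{jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Lee et~al.(2023)]{lee} C.-W.~Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore, and C.~Szepesv\'ari. Context-lumpable stochastic bandits. \emph{NeurIPS}, 2023.
\bibitem[Li et~al.(2016)]{cofiba} S.~Li, A.~Karatzoglou, and C.~Gentile. Collaborative filtering bandits. \emph{SIGIR}, 2016.
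\bibitem[Li et~al.(2019)]{sclub} S.~Li, W.~Chen, S.~Li, and K.-S.~Leung. Improved algorithm on online clustering of bandits. \emph{IJCAI}, 2019.
\bibitem[Li(2026)]{xli} X.~Li. Thompson sampling for non-monotone convex ridge bandits: Monotonicity is not needed for polynomial regret. arXiv:2609.10981, 2026.
\bibitem[Li et~al.(2025)]{demystify} Z.~Li, M.~Liu, X.~Dai, and J.~C.~S.~Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. \emph{ICLR}, 2025.
\bibitem[Lu and Zhang(2026)]{luzhang} C.~Lu and Z.~Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
\bibitem[Maillard and Mannor(2014)]{latent} O.-A.~Maillard and S.~Mannor. Latent bandits. \emph{ICML}, 2014.
\bibitem[Pal et~al.(2023)]{pal} S.~Pal, A.~S.~Suggala, K.~Shanmugam, and P.~Jain. Optimal algorithms for latent bandits with cluster structure. \emph{AISTATS}, 2023.
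\bibitem[Rakhlin et~al.(2015)]{rst} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161, 2015.
\bibitem[Ray-Chaudhuri and Wilson(1975)]{rw} D.~K.~Ray-Chaudhuri and R.~M.~Wilson. On $t$-designs. \emph{Osaka J. Math.}, 12, 1975.
\bibitem[Russo and Van~Roy(2016)]{russo} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Valiant and Vazirani(1986)]{vv} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47, 1986.
\end{thebibliography}

\appendix
\section{Proofs}

We first check that the algorithm is well defined.

\begin{lemma}\label{l:sample}
For every list $C_t$, every function $\hat y_t:C_t\to\R$ and every $\mu>0$, some distribution $p_t$ satisfies \eqref{e:sample} for all $\|\bu\|\le1$.
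\end{lemma}

\begin{proof}
Both sides of \eqref{e:sample} are affine in $p_t$ and continuous in $\bu$. By the minimax theorem, it suffices to find, for each distribution of $\bu$ on the unit ball, a $p$ for which \eqref{e:sample} holds in expectation.

Let $\bx^*$ be the maximizer of $\bu^\top\bx$ over $C_t$, with ties broken in a fixed order, and let $p$ be its law. Put $\bar\bu=\E\bu$, $\bar\bu_{\bx}=\E[\bu\mid\bx^*=\bx]$ and $\Sigma=\sum_{\bx}p(\bx)\bx\bx^\top$. All sums run over the support of $p$, which lies in the range of $\Sigma$. By Cauchy--Schwarz, the expected left side of \eqref{e:sample} is
\[
\sum_{\bx}p(\bx)(\bar\bu_{\bx}-\bar\bu)^\top\bx
\le\Bigl(\sum_{\bx}p(\bx)\,\bx^\top\Sigma^{+}\bx\Bigr)^{1/2}
\Bigl(\sum_{\bx}p(\bx)\,\|\bar\bu_{\bx}-\bar\bu\|_\Sigma^2\Bigr)^{1/2},
\]
where $\Sigma^+$ is the pseudoinverse. The first sum on the right equals the rank of $\Sigma$, which is at most $\kappa$. By Jensen's inequality, the second is at most
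\[
\E\|\bu-\bar\bu\|_\Sigma^2=\sum_{\bx}p(\bx)\operatorname{Var}(\bu^\top\bx)
\le\sum_{\bx}p(\bx)\,\E\bigl(\bu^\top\bx-\hat y_t(\bx)\bigr)^2=:V .
\]
Finally, $\sqrt{\kappa V}\le\kappa/(4\mu)+\mu V$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:reduce}]
A probing round of user $i$ multiplies $\det M_i$ by more than $1+\eta^2/\alpha^2\ge\exp(\eta^2/(2\alpha^2))$. This determinant starts at $1$, never decreases, and is at most $(1+T)^d$. So there are at most $2nd\alpha^2\log(1+T)/\eta^2$ probing rounds in total. Each has regret at most $2$, which gives the first term.

The payoff noise is conditionally $1$-sub-Gaussian, by Hoeffding's lemma. Theorem~2 of \citet{oful} states that, for a fixed user $i$ and with probability at least $1-\delta$, at all times and for all $\bx$,
\[
|\bx^\top M_i^{-1}\bb_i-\bu_i^\top\bx|\le
\Bigl(1+\sqrt{2\log(1/\delta)+\log\det M_i}\Bigr)\sqrt{\bx^\top M_i^{-1}\bx}\,.
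\]
Take $\delta=1/(nT)$. On an event $G$ of probability at least $1-1/T$, every hint in every decoding round is then accurate to within $\eta$.

Let $D$ be the set of decoding rounds. For $t\in D$, write $f_t=\bu_{i_t}^\top\bar\bx_t$ and $\hat y_t=\hat y_t(\bar\bx_t)$, and let $e_t$ be the prediction of decoder $e$ for $\bar\bx_t$. For $y\in[-1,1]$, the function $z\mapsto\exp(-(z-y)^2/8)$ is concave on $[-1,1]$. Hence round $t$ multiplies $\sum_e\rho_e$ by at most $\exp(-(\hat y_t-y_t)^2/8)$. As in \citet[Chapter~3]{cbl}, on every sample path and for all $e\in\scE$,
\[
\sum_{t\in D}(\hat y_t-y_t)^2\le\sum_{t\in D}(e_t-y_t)^2+8\log|\scE| .
\]
On $G$, Definition~\ref{d:refine} provides a decoder with $|e_t-f_t|\le1/T$ for all $t\in D$. Therefore
\[
Y:=\sum_{t\in D}\bigl[(\hat y_t-y_t)^2-(f_t-y_t)^2\bigr]
\]
is at most $8\log|\scE|+4$ on $G$. It is always at most $4T$, so $\E Y\le8(1+\log|\scE|)$. The event $t\in D$ and the values $\hat y_t,f_t$ are determined before $y_t$ is drawn, so $\E Y=\E\sum_{t\in D}(\hat y_t-f_t)^2$. Applying \eqref{e:sample} with $\bu=\bu_{i_t}$ gives
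\[
\E\sum_{t\in D}r_t\le\frac{\kappa T}{4\mu}+8\mu(1+\log|\scE|)=\sqrt{8\kappa T(1+\log|\scE|)}\,. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:lift}]
We process the items in order and grow a dictionary $\bg_1,\bg_2,\ldots\in\R^d$, initially empty. A \emph{representation} of $\bx$ consists of an integer $q\in[L,B^{2m+2}]$ and integers $h_j\in[-B,B]$, one for each current dictionary element, such that
\begin{equation}\label{e:rep}
\Bigl\|q\bx-\sum_jh_j\bg_j\Bigr\|\le1/8 .
\end{equation}
If $\bx_s$ has a representation, the dictionary is left unchanged.

Otherwise we use Dirichlet's theorem: given at most $m$ real numbers and an integer $Q\ge1$, there is $a\in[Q^m]$ such that $a$ times each number is within $1/Q$ of an integer. Apply it with $Q=B^2$ to the levels of $\bx_s$ multiplied by $L$. Append $aL\bx_s$ to the dictionary and $(s,a)$ to the list. Now $\bx_s$ has a representation, with $q=aL$.

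Write $(s_j,a_j)$ for the pairs in the list. Every dictionary element $\bg_j=a_jL\bx_{s_j}$ satisfies
\begin{equation}\label{e:aligned}
\|\bg_j\|\le B^{2m+1},\qquad \operatorname{dist}(\bu_i^\top\bg_j,\Z)\le B^{-2}\quad\text{for all } i\in\scU .
\end{equation}

\emph{The dictionary never reaches size $R$.} Suppose it does, and consider the $(B+1)^R$ sums $\sum_{j\le R}w_j\bg_j$ with $w\in\{0,\dots,B\}^R$. We claim that any two of them are more than $1/8$ apart. If $w\ne w'$ violate this, let $j$ be the largest index at which they differ, say with $w_j>w'_j$. Then $q=(w_j-w'_j)a_jL$ lies in $[L,B^{2m+2}]$. Together with $h_l=w'_l-w_l$ for $l<j$, it represents $\bx_{s_j}$ over $\bg_1,\dots,\bg_{j-1}$. So $\bg_j$ would not have been appended, and the claim follows.

All these sums have norm at most $RB^{2m+2}\le B^{2m+3}/8$. The balls of radius $1/16$ around them are disjoint, and comparing volumes gives
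\[
(B+1)^R\le(2B^{2m+3}+1)^d\le B^{(2m+4)d}=B^R,
\]
a contradiction.

\emph{The rule.} Let the $j$-th coordinate of $\bz_i$ be the integer nearest to $\bu_i^\top\bg_j$, and pad with zeros to length $R$. Then $\|\bz_i\|_\infty\le B^{2m+1}$. At step $s$, the rule rebuilds the elements $\bg_j$ with $s_j\le s$ from the list and the items. It returns the lexicographically first representation $(q_s,\bh_s)$ of $\bx_s$ over them, with $\bh_s$ padded by zeros. By \eqref{e:rep} and \eqref{e:aligned}, every user $i$ satisfies
\[
|\bh_s^\top\bz_i-q_s\bu_i^\top\bx_s|\le R\cdot B\cdot B^{-2}+1/8\le1/4 . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:plane}]
We first prove the following claim. \emph{If $|X|\le2k$, $P\notin X$, and every polynomial in $I_k(X)$ vanishes at $P$, then some line through $P$ contains at least $k+1$ points of $X$.}

Suppose no such line exists. List the points of $X$ as $P_1,P_2,\dots$, so that points on the same line through $P$ are consecutive. Each such run has length at most $k$, so the line through $P_j$ and $P_{j+k}$ misses $P$. For each $j\le\min\{k,|X|\}$, take this line if $P_{j+k}$ exists, and otherwise take any line through $P_j$ that misses $P$. The product of the equations of these lines lies in $I_k(X)$ and is nonzero at $P$. This proves the claim.

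Now let $P=(p,y)\in S$ and $P'=(p,y')\in S'$, and suppose $y\ne y'$. Abscissas within each set are distinct, so $P'\notin S$ and $P\notin S'$. Write $I=I_k(S)=I_k(S')$. By the claim, some line through $P'$ contains $k+1$ points of $S$, and some line through $P$ contains $k+1$ points of $S'$. Neither line is vertical, because $k+1\ge2$. The two lines are therefore distinct, since the line through $P$ and $P'$ is vertical.

Every $F\in I$ has $k+1$ zeros on each of the two lines. So $F$ vanishes on both, and is divisible by the product of their equations. The quotient has degree at most $k-2$, which gives $\dim I\le\binom k2$. On the other hand, $\dim I\ge\binom{k+2}2-|S|\ge\binom k2+1$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:family}, general $m$]
A decoder will be indexed by a finite description. We fix data as in Definition~\ref{d:refine}, construct a description for them, and give a decoding procedure that reads only the description and the items and hints seen so far. The family $\scE$ consists of this procedure run on all descriptions of the stated size. Outputs are clipped to $[-1,1]$, and are set to $0$ whenever a step of the procedure is undefined.

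\emph{Step 1: passing to the plane.} Apply Lemma~\ref{l:lift} with $L=\lceil1/\gamma\rceil$ to get $B,\bz_i,q_s,\bh_s$, and with $L=T$ to get $B',\bz'_i,q'_s,\bh'_s$. Note that $\eta=1/(8B^{2m+2})$. The description contains both lists. Put
\[
\bzeta_i=(\bz_i,\bz_i')\in\Z^{2R},\qquad
\pi_s(\bz,\bz')=(\bh_s^\top\bz,\ \bh_s'^\top\bz'),\qquad
S_s=\{\pi_s(\bzeta_i):i\in\scU\}.
\]
At step $s$ the decoder knows $q_s$, $q_s'$ and the linear map $\pi_s$. It does not know the vectors $\bzeta_i$. Call $\pi_s(\bzeta_{j_s})$ the \emph{target}. We record three facts.
\begin{enumerate}
\item[(a)] \emph{$S_s$ has one point for each cluster of $\bx_s$, and these points have distinct abscissas.} For two users in one cluster, corresponding coordinates are integers that differ by at most $1/2$, so they are equal. For users in different clusters, the abscissas differ by at least $q_s\gamma-1/2>0$.
\item[(b)] \emph{The abscissa of the target is the integer $p_s$ nearest to $q_sv_s$.} Indeed, it differs from $q_sv_s$ by at most $1/4+q_s\eta\le3/8$.
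\item[(c)] \emph{The ordinate of the target, divided by $q'_s$, is within $1/(4T)$ of $\bu_{j_s}^\top\bx_s$.} This holds because $q_s'\ge T$.
\end{enumerate}
It remains to recover the ordinate of the target from $p_s$.

\emph{Step 2: choosing weights.} Given weights $\omega_{a,i}$ for $a\in[m]$ and $i\in\scU$, let $W_s$ be the matrix with a row for each $a$, a column for each cluster $U$ of $\bx_s$, and entries $\sum_{i\in U}\omega_{a,i}$. We claim that the weights can be chosen in $[2mT]$ so that every $W_s$ has full column rank.

If $\bx_s$ has $m_s\le m$ clusters, the determinant of the first $m_s$ rows of $W_s$ is a polynomial of degree $m_s$ in the weights. It is nonzero, because the clusters are disjoint and nonempty. For independent uniform weights in $[2mT]$, the Schwartz--Zippel lemma shows that it vanishes with probability at most $m/(2mT)$. A union bound over $s\le\tau$ proves the claim. Fix such weights.

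\emph{Step 3: the moments.} For every $a\in[m]$ and every monomial $\psi$ of degree at most $k$ in $2R$ variables, the description contains the integer $\sum_{i\in\scU}\omega_{a,i}\,\psi(\bzeta_i)$. It does not contain the weights.

Let $F$ be a bivariate polynomial of degree at most $k$. Then $F\circ\pi_s$ is a known combination of these monomials, so the decoder can compute the vector
\[
\Bigl(\sum_{i\in\scU}\omega_{a,i}\,F(\pi_s(\bzeta_i))\Bigr)_{a\in[m]}
=W_s\,\bigl(F(P)\bigr)_{P\in S_s},
\]
where the equality uses (a). By Step~2, this vector is zero exactly when $F\in I_k(S_s)$. Thus the decoder knows $I_k(S_s)$.

\emph{Step 4: decoding.} The decoder searches for a set $S'$ of at most $m$ integer points in $[-q_s,q_s]\times[-q'_s,q'_s]$ that has distinct abscissas, satisfies $I_k(S')=I_k(S_s)$, and contains a point $(p_s,y')$. It outputs $y'/q_s'$. The search succeeds, since $S_s$ qualifies by (a) and (b). As $m\le2k$, Lemma~\ref{l:plane} shows that $y'$ is the ordinate of the target. By (c), the output is accurate to within $1/T$.

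\emph{Step 5: counting.} Let $\bar B=\max\{B,B'\}$, so that $\log\bar B=\scO(\Lambda)$. There are at most $(T\bar B^{2m}+1)^{2R}$ pairs of lists, which contributes $\scO(m^2d\Lambda)$ to $\log|\scE|$. Each moment has absolute value at most $2mTn\bar B^{(2m+1)k}$, so it contributes $\scO(m^2\Lambda)$. Since $2R\le16kd$, the number of moments is
\[
m\binom{2R+k}{k}\le m\bigl(\mathrm e\,(16d+1)\bigr)^k\le m(47d)^k .
\]
Altogether $\log|\scE|=\scO(m^3(47d)^k\Lambda)$. The case $m=3$ is treated in Appendix~\ref{s:three}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:lower}]
Put
\[
\beta=\frac1{2\ell^2\sqrt{K(\ell+1)}},\qquad
\Delta=\frac15\sqrt{\frac{KN}T},\qquad
\epsilon=\frac{\Delta}{\beta\ell}.
\]
We have $\beta\ge2(2\ell)^{-5/2}K^{-1/2}$. The hypotheses therefore give $\gamma\le\beta/2$ and $\Delta\le\beta/10$, so $\epsilon\le1/(10\ell)$.

\emph{Users.} Let $\mathcal A$ be a family of $N$ distinct $\ell$-element subsets of $[b]$, and write $\bone_A\in\R^b$ for the indicator vector of $A$. Assign to each user $i$ a set $A(i)\in\mathcal A$, using each set at most $\lceil n/N\rceil\le2n/N$ times. Reserve $K$ disjoint blocks of coordinates, each of the form $\R^b\times\R^b\times\R\times\R$. All other coordinates are zero.

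An instance is indexed by signs $\theta\in\{+1,-1\}^{\mathcal A\times[K]}$. In block $a$, the vector $\bu_i$ equals
\[
\frac{(\bone_{A(i)},\bzero,1,0)}{\sqrt{K(\ell+1)}}\quad\text{if }\theta_{A(i),a}=+1,
\qquad
\frac{(\bzero,\bone_{A(i)},0,1)}{\sqrt{K(\ell+1)}}\quad\text{if }\theta_{A(i),a}=-1 .
\]
Thus $\|\bu_i\|=1$.

\emph{Items.} For $A\in\mathcal A$ and $a\in[K]$, define items supported on block $a$ by
\[
\bx_{A,a}=\frac{\bigl((1+\epsilon)\bone_A,\ (1-\epsilon)\ell\,\bone_A,\ 0,\ -(1-\epsilon)\ell(\ell-1)\bigr)}{2\ell^2},
\qquad
\bx_{0,a}=\frac{(\bzero,\bzero,\ell,\ell)}{2\ell^2}.
\]
They do not depend on $\theta$. Their squared norms are at most $(2\ell+\ell^3+\ell^4)/(4\ell^4)\le1$ and $1/(2\ell^2)\le1$, respectively. In each round we draw $i_t\in\scU$ and $a_t\in[K]$ uniformly and independently, and offer $C_t=\{\bx_{0,a_t},\bx_{A(i_t),a_t}\}$. Payoffs take the values $\pm1$.

\emph{Admissibility.} The item $\bx_{0,a}$ has the single level $\beta\ell$. For the other items, with $j=|A\cap A(i)|$,
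\[
\frac{\bu_i^\top\bx_{A,a}}{\beta}=
\begin{cases}
(1+\epsilon)\,j & \text{if }\theta_{A(i),a}=+1,\\
(1-\epsilon)\,\ell\,(j-\ell+1) & \text{if }\theta_{A(i),a}=-1 .
\end{cases}
\]
If $A(i)\ne A$, then $j\le\ell-1$, and this value lies in
\[
(1+\epsilon)\{0,1,\dots,\ell-1\}\ \cup\ (1-\epsilon)\ell\,\{0,-1,\dots,-(\ell-1)\}.
\]
This set has $2\ell-1$ elements, at mutual distance at least $1-\epsilon$. All users with $A(i)=A$ have the same value $(1+\theta_{A,a}\epsilon)\ell$. It exceeds the preceding values by at least
\[
(1-\epsilon)\ell-(1+\epsilon)(\ell-1)=1-(2\ell-1)\epsilon\ge1/2 .
\]
So, for every $\theta$, the item $\bx_{A,a}$ has at most $2\ell\le m$ levels, separated by at least $\beta/2\ge\gamma$.

\emph{Regret.} In a round with $(A(i_t),a_t)=(A,a)$, the two offered items have means $\beta\ell$ and $\beta\ell+\theta_{A,a}\Delta$. No other round depends on $\theta_{A,a}$. The learner thus faces $KN$ unrelated two-armed problems, and we conclude by Assouad's method.

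Let $\theta$ and $\theta'$ differ only at $(A,a)$. The means $\beta\ell\pm\Delta$ lie in $[0,1/2]$. The Kullback--Leibler divergence between the corresponding $\pm1$ variables is at most their $\chi^2$ divergence, which is at most $(2\Delta)^2/(3/4)=16\Delta^2/3$. A round involves $(A,a)$ with probability at most $2/(KN)$. By the chain rule, the divergence between the laws of the history under $\theta$ and $\theta'$ is at most
\[
T\cdot\frac2{KN}\cdot\frac{16\Delta^2}3=\frac{32}{75}<\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

The pair $(i_t,a_t)$ is independent of the past. Conditionally on any value of it with $(A(i_t),a_t)=(A,a)$, the better item under $\theta$ is the worse item under $\theta'$. So the two probabilities of choosing the worse item sum to at least $1/2$. Averaging over uniform $\theta$, every round has expected regret at least $\Delta/4$. Hence some $\theta$ gives expected regret at least $T\Delta/4=\sqrt{KNT}/20$.
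\end{proof}

\section{Sharpening the Bound for Three Clusters}\label{s:three}

We prove the second statement of Lemma~\ref{l:family}. Let $m=3$, and keep Step~1 of the general proof. We replace the moments of degree two by first moments of random subsets of the users, in the spirit of the isolation technique of \citet{vv}.

\emph{Chains.} A \emph{chain} is a random sequence $\scU=V_0\supseteq V_1\supseteq\cdots$, in which each user of $V_j$ survives to $V_{j+1}$ independently with probability $9/10$. For $J=\lceil10\log(100n)\rceil$, the set $V_J$ is empty with probability at least $99/100$.

The chain \emph{isolates} a nonempty set $Y\subseteq\scU$ if the last nonempty intersection $V_j\cap Y$ has exactly one element. This has probability at least $18/19$. Indeed, it is certain if $|Y|=1$. Otherwise, condition on the last $j$ with $|V_j\cap Y|\ge2$ and on the size $y$ of this intersection. The odds of one survivor against none are then $9y\ge18$.

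The description stores $\bzeta_1$ and, for each $j\le J$, the number $|V_j|$ and the vector $\sum_{i\in V_j}\bzeta_i$. For any affine map $F$ on $\R^2$, with scalar or vector values, the decoder can then compute $\sum_{i\in V_j}F(\pi_s(\bzeta_i))$. Let $\operatorname{last}(F)$ be this sum at the largest $j\le J$ for which it is nonzero, and let it be zero if there is no such $j$. Suppose that $V_J=\emptyset$ and that the chain isolates the set of users $i$ with $F(\pi_s(\bzeta_i))\ne0$. Then $\operatorname{last}(F)=F(\pi_s(\bzeta_i))$ for one such user.

\emph{Decoding from one chain.} Compute
\[
P_1=\pi_s(\bzeta_1),\qquad P_2=P_1+\operatorname{last}(P\mapsto P-P_1).
\]
If $P_1$, or failing that $P_2$, has abscissa $p_s$, return its ordinate. Otherwise let $\varphi$ be the affine function whose graph passes through $P_1$ and $P_2$, and return
\[
\varphi(p_s)+\operatorname{last}\bigl((p,y)\mapsto y-\varphi(p)\bigr).
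\]

Fix $s$. If $\bx_s$ has a single cluster, the answer is always the ordinate of the target. Otherwise, suppose that $V_J=\emptyset$, and that the chain isolates each cluster not containing user $1$, as well as the union of these clusters. This event has probability at least $1-1/100-3/19>3/4$.

On this event, $P_2$ is a point of $S_s$ other than $P_1$. If $P_1$ or $P_2$ has abscissa $p_s$, that point is the target, by (a) and (b). If neither does, the target is the third point $(p_s,y_3)$ of $S_s$. The map $(p,y)\mapsto y-\varphi(p)$ vanishes at $P_1$ and $P_2$, so applying $\operatorname{last}$ to it gives $y_3-\varphi(p_s)$, whether or not this number is zero. In every case the answer is the ordinate of the target.

\emph{Majority.} Store $\lceil8\log(2T)\rceil$ independent chains, and output the majority answer divided by $q'_s$. By Hoeffding's inequality, for each $s$ the probability that at most half of the answers are correct is at most $1/(2T)$. So some choice of chains is correct for all $s\le\tau$, and by (c) the output is then accurate to within $1/T$.

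The description consists of the two lists and $\scO(\Lambda^2)$ integer vectors of length at most $2R+1=\scO(d)$, whose entries have absolute value at most $n\bar B^7$. Hence $\log|\scE|=\scO(d\Lambda^3)$. \qed

\end{document}
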